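# The evaluation cost of proportional marginal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The proportional marginal effects (PME) of Herin, Il Idrissi, Chabridon and Iooss share the variance of a model among $d$ possibly dependent inputs. They are computed from $2^d-1$ total Sobol' indices. The present work studies how far this number can be reduced in the worst case, for a fixed accuracy $\varepsilon<1/2$ and with free computation between evaluations. Without further assumptions, only a constant factor can be saved. If every input has a total index of at least $2^{-\ell}$, with $\ell_0(\varepsilon)\le\ell\le d$, the optimal number of indices is
$$2^d\,(e\ell/2)^{-d/\ell}\,\exp\!\big(O(d\ell^{-2}\log^2\ell+\log d)\big).$$
The same expression gives the optimal number of model runs when, in addition, $\ell\le d^{1/3}$, the output has bounded kurtosis and the conditional laws of the inputs can be simulated. The upper bound comes from a rejection sampler for the random order underlying the PME. The lower bound is unconditional and holds for a known input distribution. Hence the PME can be exponentially more expensive than the Shapley effects, which need $O(d)$ indices.

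## 1. Introduction

Variance-based global sensitivity analysis (GSA) attributes the variance of an output $Y=G(X_1,\dots,X_d)$ to the inputs. When these are dependent, a common choice is the Shapley effects [10, 11], which may however credit an input that does not enter the model. Herin et al. [7] removed this defect by applying the proportional values of cooperative game theory [4, 9] to the total Sobol' indices
$$S^T_A=\frac{\mathbb E[\mathbb V(Y\mid X_{\overline A})]}{\mathbb V(Y)},\qquad A\subseteq D=\{1,\dots,d\}.$$
The resulting PME satisfy an *exclusion property*: they vanish on the largest exogenous set of inputs.

The estimator of [7] uses all $2^d-1$ indices. Its authors list this cost as a remaining drawback, which the PME have in common with the Shapley effects. For the latter, a remedy is known: sampling orderings of the inputs gives a fixed accuracy from $O(d)$ indices [1, 11], and there are estimators using $d+1$ model runs per ordering [5]. For the PME, the law of the ordering itself depends on the unknown indices.

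The closest subsequent work is by Cho and Joseph [3]. They first screen the inputs and then evaluate all subsets of those retained, so the count is still $2^d$ when every input is retained. Uribarri and Matakos [13] prove lower bounds for *exact* Shapley values, which do not concern approximation. To our knowledge, the literature contains neither a lower bound for approximating the PME, nor a general scheme with guaranteed accuracy that uses $o(2^d)$ indices when all inputs are active. This paper provides both (Table 1).

| Assumption on each input | Shapley effects | PME, scheme of [7] | **PME, optimal** |
|---|---|---|---|
| $S^T_{\{i\}}>0$ | $O(d)$ | $2^d-1$ | $\Theta(2^d)$ |
| $S^T_{\{i\}}\ge2^{-\ell}$, $\ \ell_0\le\ell\le d$ | $O(d)$ | $2^d-1$ | $2^d(e\ell/2)^{-d/\ell}e^{O(d\ell^{-2}\log^2\ell+\log d)}$ |

*Table 1: Worst-case number of total Sobol' indices for a fixed accuracy, with arbitrarily dependent inputs.*

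Four known ideas are used. Hiding a random set in a set function is a standard route to query lower bounds, used for instance by Svitkina and Fleischer [12]. The hard input distribution is built on replicated secret sharing [8]. Rejection envelopes obtained from monotonicity were studied by Chewi et al. [2], and the envelope used here is analyzed through reservoir sampling [14].

Section 2 defines the cost, and Section 3 states the main results. Section 4 presents the analytical cases behind the lower bounds, and Section 5 the estimation scheme. Section 6 discusses limitations. All proofs are gathered in the Appendix.

Throughout, $\overline A=D\setminus A$, $I$ is the set of nonempty subsets of $D$, and $\log$ is the natural logarithm. An *up-set* is a family of coalitions closed under taking supersets.

## 2. Random order allocations and their cost

This section recalls the PME and specifies what an estimation procedure pays for.

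### 2.1. The PME as an average over orderings

For an ordering $\pi$ of $D$, let $C_j(\pi)$ be the set of its first $j$ elements, and $\pi(i)$ the position of $i$. For $u:I\to(0,\infty)$, with $u(\emptyset)=0$, set
$$L_u(\pi)=\prod_{j=1}^d u(C_j(\pi))^{-1},\qquad Z(u)=\sum_\pi L_u(\pi),\qquad p_u=\frac{L_u}{Z(u)}.$$
The marginal contribution of $i$ is $\Delta^u_i(\pi)=u(C_{\pi(i)}(\pi))-u(C_{\pi(i)-1}(\pi))$.

The game $v=S^T$ is monotonic with $v(D)=1$, so $\Delta^v(\pi)$ is a probability vector. When $v$ is positive on $I$, Definitions 3 and 4 of [7] read
$$\mathrm{PME}=\mathbb E_{\pi\sim p_v}\big[\Delta^v(\pi)\big].\tag{1}$$
The Shapley effects are the same average under the uniform law.

### 2.2. Index calls and model runs

**Definition 1 (Cost).** For $0<\kappa\le1$, let $\mathcal M(d,\kappa)$ be the class of pairs $(P_X,G)$ such that $S^T_{\{i\}}\ge\kappa$ for every $i$, and $Y$ has positive variance and kurtosis at most $6$.

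A *procedure* may be adaptive and randomized. It knows $\kappa$ and $P_X$. It computes for free, and simulates $P_X$ and its conditional laws for free. It pays for two kinds of *calls*:

- an *index call* returns the exact value $S^T_A$ for a chosen $A$;
- a *model run* returns $G(x)$ for a chosen $x\in\mathbb R^d$.

Let $N_{\rm ind}(d,\kappa,\varepsilon)$ be the smallest budget of index calls with which some procedure estimates all the PME within $\varepsilon$, with probability at least $2/3$, on every member of $\mathcal M(d,\kappa)$. Define $N_{\rm run}(d,\kappa,\varepsilon)$ likewise for model runs.

The kurtosis bound is needed only for the upper bound on $N_{\rm run}$. Any larger constant would do.

## 3. From exhaustive evaluation to the optimal cost

The upper and lower bounds involve the same function,
$$\Gamma(d,t)=2^{d+t}\Big/\binom{d+t}{t}.$$

### 3.1. How many indices can be skipped

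**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that, for all $\kappa\in(0,1]$, $\varepsilon\in(0,1/2)$ and integers $0\le t<d$,*
$$N_{\rm ind}\le C\big(d^2\,\Gamma(d,t)+d\,\varepsilon^{-2}\kappa^{-t}\big),\qquad 
N_{\rm run}\le \frac{Cd^3}{\kappa^2\varepsilon^2}\big(d^2\,\Gamma(d,t)+d\,\varepsilon^{-2}\kappa^{-t}\big).$$

For any fixed $\kappa$, taking $t$ to be a small multiple of $d$ gives a cost $O(b^d)$ with $b<2$.

### 3.2. How many are indispensable

**Theorem 2 (Lower bound).** *For every $d\ge7$ there is an input law $P^\star_d$ with the following property. Let $0<\eta<1/4$, $0<\kappa\le\eta^2/10$ and*
$$t=\Big\lceil \frac{d}{\log_2(\eta/\kappa)}\Big\rceil+1.$$
*Consider the models $G$ with $(P_d^\star,G)\in\mathcal M(d,\kappa)$ for which one of $\mathrm{PME}_1$ and $\mathrm{PME}_2$ exceeds $1-2\eta$. A procedure that tells which one, with probability at least $2/3$ on each such model, needs a budget of at least $\Gamma(d,t)/(24d)$ calls. This holds even if it mixes index calls and model runs.*

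The cost is therefore exponential even for identifying an input that receives nearly all the variance.

### 3.3. Matching the two bounds

**Theorem 3 (Optimal cost).** *Fix $\varepsilon\in(0,1/2)$. There is $\ell_0(\varepsilon)$ such that, for $\ell_0\le\ell\le d$,*
$$\log N_{\rm ind}(d,2^{-\ell},\varepsilon)=d\log2-\frac d\ell\log\frac{e\ell}{2}+O\Big(\frac{d\log^2\ell}{\ell^2}+\log d\Big).$$
*If moreover $\ell\le d^{1/3}$, the same formula holds for $N_{\rm run}$. The implied constants depend only on $\varepsilon$.*

For example, if all total indices are at least $1/d$, the largest possible saving on $2^d$ is a factor $\exp\big((1+o(1))\,d\log\log d/\log_2d\big)$. For $\sqrt{d\log d}\le\ell\le d$, the theorem determines $N_{\rm ind}$ up to a polynomial factor.

**Remark 1.** Exogenous inputs can be allowed when some null coalition $E$ contains all the others. Then $d$ index calls identify $E$, and the other PME are the proportional values of $B\mapsto S^T_{E\cup B}$ on $\overline E$ [7, Theorem 1]. The bound on index calls in Theorem 1 applies to this smaller game.

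## 4. Lower bounds through analytical cases

The first two constructions establish Theorem 2. The third shows a similar effect with Gaussian inputs, and the last two concern models without a floor $\kappa$.

### 4.1. One input law carrying every game

Fix a prime $q\ge2^{d+5}$, and let $W=(W_T)_{T\in I}$ be uniform on $\mathbb F_q^I$. Let $X_i\in[0,1)$ be the number whose base-$q$ digits are the $W_T$ with $T\ni i$, in a fixed order. This defines $P_d^\star$. No input is a function of the others, since only $X_i$ contains $W_{\{i\}}$.

For $x\in\mathbb R^d$, let $w_T(x)$ be the digit of $x_{\min T}$ in the place reserved for $T$, so that $w(X)=W$. For $\omega\in\mathbb F_q^I$, set
$$\chi_\omega(x)=\sqrt2\cos\big(2\pi\langle\omega,w(x)\rangle/q\big).$$

**Lemma 1.** *Let $\mathcal U_1,\dots,\mathcal U_k\subseteq I$ be distinct nonempty up-sets, let $\omega_j$ have support $\mathcal U_j$, and let $c_j>0$ sum to one. Under $P^\star_d$, the model $G=\sum_j\sqrt{c_j}\,\chi_{\omega_j}$ has mean $0$ and variance $1$, satisfies $G^2\le2k$, and*
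$$S^T_A=\sum_jc_j\mathbf 1\{A\in\mathcal U_j\}.$$
*In particular, every monotonic game with $v(\emptyset)=0$ and $v(D)=1$ is obtained in this way.*

When only one frequency vector is unknown, a model run reveals at most one linear form of it. The next lemma limits what such forms reveal about its support.

**Lemma 2.** *Let $J_0\subseteq J\subseteq I$, where $J_0$ is fixed, $J$ is random, and $\mathbb P(T\in J\setminus J_0)\le\theta$ for each $T$. After drawing $J$, draw $\omega$ uniformly among the vectors whose zero set is exactly $J_0$ (experiment 0) or exactly $J$ (experiment 1). Suppose a procedure observes at most $N$ adaptively chosen forms $\langle\omega,w\rangle$. Then the two laws of the pair ($J$, output) are within total variation distance $N\theta+1/16$.*

### 4.2. A hidden coalition that exchanges two inputs

Take the parameters of Theorem 2, and put
$$\rho=\eta/\kappa,\qquad n=d-2,\qquad s=\lceil(n-t)/2\rceil,\qquad m=s+t.$$
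Since $\rho>40$ and $d\ge7$, one has $t\le d/5+2\le d/2$. Consequently
$$1\le s<m\le n,\qquad s+1\ge d/4,\qquad \rho^{\,t-1}\ge2^d.\tag{2}$$
For an $m$-subset $M$ of $\{3,\dots,d\}$, define
$$\mathcal D_0=\{A:\ |A\setminus\{2\}|\le s,\ \{1,2\}\not\subseteq A\},\qquad
\mathcal D_M=\mathcal D_0\cup\{A: A\subseteq M\cup\{1\}\}.$$
For $\bullet\in\{0,M\}$, consider the monotonic game given on $I$ by
$$v_\bullet(A)=\begin{cases}\kappa&\text{if }A\in\mathcal D_\bullet,\\ 1&\text{if }\{1,2\}\subseteq A,\\ \eta&\text{otherwise.}\end{cases}$$

**Lemma 3.** *One has $\mathrm{PME}_1>1-2\eta$ for $v_0$, and $\mathrm{PME}_2>1-2\eta$ for every $v_M$.*

The two games differ on an exponentially small fraction of the coalitions. However, an ordering that starts with $M\cup\{1\}$ gains a factor $\rho$ at $t$ consecutive levels, which outweighs the rarity of such orderings. This amplification comes from the product in $L_v$ and has no counterpart for the Shapley effects.

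### 4.3. Two ridge functions with Gaussian inputs

For $M\subsetneq D$ and $\nu>0$, let
$$G_M(x)=\sqrt{2(1-\kappa)}\,\sin\Big(\nu^{-1/2}\sum_{i\notin M}x_i\Big)+\sqrt{2\kappa}\,\sin\Big(\nu^{-2}\sum_{i\in D}x_i\Big).$$

**Proposition 1.** *Let $d\ge8$, $\kappa=2^{-\ell}\le1/16$, $t=\lceil d/\ell\rceil+1$ and $\zeta>0$. There are $\nu>0$ and a nonsingular Gaussian input law under which every $G_M$ has all total indices at least $\kappa/2$, and for which the following holds.*

*Suppose a procedure uses only index calls, whose answers may carry arbitrary errors of size at most $\zeta$. If it estimates the PME of every $G_M$ within $1/3$ in $\ell^1$ norm, with probability at least $2/3$, then its budget is at least $\Gamma(d,t)/(6d)$.*

The covariance matrix used here is close to singular. The statement concerns schemes that work from estimated indices, and it does not cover other uses of model runs.

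### 4.4. Models without a floor on the total indices

**Proposition 2.** *Let $d\ge4$ and $\varepsilon,\beta<1/2$. Suppose a procedure using index calls estimates $\mathrm{PME}_1$ within $\varepsilon$, with failure probability at most $\beta$, for every model with positive total indices under $P_d^\star$. Then its budget is at least*
$$(1-2\beta)\big(2^d-2^{\lceil d/2\rceil+1}-d\big).$$

For deterministic procedures, the count $2^d-1$ of [7] is thus optimal up to a factor $1+o(1)$.

One may also try changing the allocation. Say that an allocation *satisfies exclusion* if its shares sum to one and vanish on $E$ whenever $E$ is the unique coalition of maximal cardinality with $S^T_E=0$. This is the sense in which [7, Proposition 1] is proved for the PME.

**Proposition 3.** *Let $d\ge4$ be even, and let $\phi$ satisfy exclusion. Estimating $\phi$ with $\ell^1$ error less than $1$, with probability at least $2/3$ for every model under $P_d^\star$, requires at least $\frac1{10}\binom d{d/2}$ calls of either kind. Conversely, some nonnegative allocation satisfying exclusion can be computed exactly from at most $2\binom d{d/2}$ index calls.*

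In this sense, the cheapest allocation satisfying exclusion costs $\Theta(2^d/\sqrt d)$ indices.

## 5. Estimation by rejection of orderings

This section describes the scheme behind Theorem 1, and then compares the two bounds numerically.

### 5.1. Estimation strategy

A random sample of coalitions gives a lower envelope of the game. Orderings are proposed from the proportional law of this envelope and corrected by rejection. To cover estimated indices, the scheme is stated for a function $u:I\to[\kappa,1]$, not necessarily monotonic, such that
$$e^{-\delta}S^T\le u\le e^{\delta}S^T.\tag{3}$$
Exact indices correspond to $\delta=0$.

**Algorithm 1** (parameters $t,\delta,K$).

1. For each $s=1,\dots,d-t$, draw $n_s=\big\lceil8d^2\binom ds/\binom{s+t}t\big\rceil$ independent uniform $s$-subsets of $D$. Evaluate $u$ on the resulting family $\mathcal B$.
2. For $A\in I$, let $g(A)$ be the largest of $\kappa$ and the numbers $e^{-2\delta}u(B)$ with $B\in\mathcal B$ and $B\subseteq A$.
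3. Draw $\pi\sim p_g$ and evaluate $u$ on its $d$ prefixes. Accept $\pi$ with probability $\prod_j g(C_j(\pi))/u(C_j(\pi))$.
4. Repeat Step 3 until $K$ orderings are accepted. Return the mean of their vectors $\Delta^u(\pi)$.

Drawing from $p_g$ requires no call. Compute $\Phi(\emptyset)=1$ and $\Phi(A)=g(A)^{-1}\sum_{i\in A}\Phi(A\setminus\{i\})$, which is the inverse ratio potential of $g$. Then build $\pi$ backwards from $A=D$, removing $i$ with probability proportional to $\Phi(A\setminus\{i\})$.

**Lemma 4.** *Under (3), one has $g\le u$, and the accepted orderings are independent with law $p_u$. With probability at least $19/20$ over Step 1, the acceptance rate satisfies*
$$Z(u)/Z(g)\ \ge\ \tfrac12\,e^{-2\delta d}\,\kappa^{t}.$$

A level-by-level comparison would only give $\kappa^d$. The proof instead compares each ordering with a randomly delayed copy of itself, so that all but $t$ of the factors cancel.

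### 5.2. Numerical values of the bounds

As $d\to\infty$ with $t/d\to x$, one has $\Gamma(d,t)^{1/d}\to\gamma(x)=2^{1+x}x^x(1+x)^{-1-x}$. Fix $\kappa=2^{-\ell}$ with $\ell\ge10$, and take $\varepsilon=1/4$ and $\eta=1/8$. Theorems 1 and 2 place the exponential growth base of both costs between $\gamma(1/(\ell-3))$ and $\min_x\max\{\gamma(x),2^{\ell x}\}$.

| $\kappa$ | Lower bound | Upper bound | Exhaustive scheme |
|---|---|---|---|
| $2^{-10}$ | 1.43 | 1.63 | 2 |
| $2^{-20}$ | 1.65 | 1.74 | 2 |
| $2^{-40}$ | 1.79 | 1.83 | 2 |

*Table 2: Base of the exponential cost, rounded outwards.*

## 6. Discussion and perspectives

The Shapley effects and the PME cost the same when every index is computed, but their optimal costs are exponentially far apart. Small total indices are responsible: each factor $1/S^T_A$ allows a rare family of coalitions to attract the random order. A floor on these indices limits the effect, and Theorem 3 quantifies the resulting saving.

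Three limitations should be noted. First, for fixed $\kappa$ the exact base of the exponential is not determined. The logarithms of the two bounds on it differ by $O(\ell^{-2}\log^2\ell)$. Second, Algorithm 1 saves evaluations, but its arithmetic still runs over all coalitions. Third, the hard cases have strongly dependent inputs and nonlinear models. They give no lower bound for independent inputs or for linear regression, and they do not diminish the value of screening [3] when few inputs are active.

## Appendix. Proofs

The following identity, checked by expanding factorials, is used for both bounds:
$$\binom ds\Big/\binom{s+t}t=\binom{d+t}{s+t}\Big/\binom{d+t}t.\tag{4}$$
Its sum over $s$ is at most $\Gamma(d,t)$. At $s=\lceil(d-t)/2\rceil$, the numerator on the right is a central binomial coefficient, so the ratio is at least $\Gamma(d,t)/(d+t+1)$.

**Proof of Lemma 4.** If $B\subseteq A$, then (3) and the monotonicity of $S^T$ give $u(B)\le e^{2\delta}u(A)$. Hence $g\le u$. An ordering $\pi$ is proposed and accepted with probability $L_u(\pi)/Z(g)$. This gives the law of the accepted orderings and the acceptance rate $Z(u)/Z(g)$.

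*Quality of the envelope.* Let $|A|=j>t$. Call a $(j-t)$-subset $B$ of $A$ *heavy for $A$* if $u(B)>e^{2\delta}g(A)$. Rank the $\binom jt$ subsets of this size by decreasing $u$. The probability that $\mathcal B$ misses the first $\lceil\binom jt/(2d)\rceil$ of them is at most
$$\exp\Big(-n_{j-t}\,\frac{\binom jt}{2d\binom d{j-t}}\Big)\le e^{-4d}.$$
If $\mathcal B$ contains one of them, every heavy subset is ranked before it. Since $2^de^{-4d}<1/20$, with probability at least $19/20$ the proportion of heavy subsets is at most $1/(2d)$ for every $A$. Assume this from now on.

*A delayed ordering.* Construct a random permutation $\tau$ of the positions $1,\dots,d$ as follows. Start with the reservoir $\{1,\dots,t\}$. At step $j=t+1,\dots,d$, with probability $t/j$, insert $j$ and eject a uniformly chosen former member. Otherwise eject $j$ itself. Let $\tau_{j-t}$ be the position ejected at step $j$. At the end, append the remaining reservoir to $\tau$.

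After step $j$, the reservoir is a uniform $t$-subset of $\{1,\dots,j\}$. Indeed, by induction, a subset avoiding $j$ has probability $(1-t/j)/\binom{j-1}t=1/\binom jt$. A subset containing $j$ has $j-t$ predecessors, each leading to it with probability $1/j$, which gives the same value.

Fix $\pi$ and set $\pi^\tau=(\pi_{\tau_1},\dots,\pi_{\tau_d})$. For each $j>t$, the set $C_{j-t}(\pi^\tau)$ is then a uniform $(j-t)$-subset of $C_j(\pi)$. By a union bound, with probability at least $1/2$ none of these sets is heavy for the corresponding $C_j(\pi)$. On this event, using $u\le1$ and $g\ge\kappa$,
$$L_u(\pi^\tau)\ \ge\prod_{j=t+1}^d u(C_{j-t}(\pi^\tau))^{-1}\ \ge\ e^{-2\delta d}\prod_{j=t+1}^d g(C_j(\pi))^{-1}\ \ge\ e^{-2\delta d}\kappa^tL_g(\pi).$$
For each $\tau$, the map $\pi\mapsto\pi^\tau$ is a bijection. Therefore
$$Z(u)=\sum_\pi\mathbb E_\tau L_u(\pi^\tau)\ge\tfrac12e^{-2\delta d}\kappa^tZ(g).\qquad\square$$

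**Proof of Theorem 1.** Write $v=S^T$. Take $\delta=\varepsilon/(8d)$ and $K=\lceil40/\varepsilon^2\rceil$, and suppose first that (3) holds.

*Accuracy.* Since $u,v\le1$, one has $|u-v|\le\delta$, so $|\Delta_i^u-\Delta_i^v|\le2\delta$. Also $p_u\ge e^{-2\delta d}p_v$, so these two laws are within total variation distance $2\delta d$. Together these errors contribute at most $2\delta+2\delta d\le\varepsilon/2$ to each coordinate.

The $K$ vectors $\Delta^v(\pi)$ are independent and have Euclidean norm at most one. By Chebyshev's inequality, their mean is within $\varepsilon/2$ of its expectation, except with probability $4/(K\varepsilon^2)\le1/10$.

*Cost.* By (4), Step 1 uses at most $d+8d^2\Gamma(d,t)$ values of $u$. On the event of Lemma 4, the expected number of proposals is at most $3K\kappa^{-t}$. Stop the algorithm after $\lceil60K\kappa^{-t}\rceil$ proposals. By Markov's inequality, this adds at most $1/20$ to the failure probability, which is then at most $1/5$ in total. Taking $u=v$ proves the bound on $N_{\rm ind}$.

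*Model runs.* Let $X'$ be a conditionally independent copy of $X$ given $X_{\overline A}$. The variable $\frac12(G(X)-G(X'))^2$ has mean $\mathbb V(Y)v(A)\ge\kappa\mathbb V(Y)$. Its second moment is at most $4\mathbb E(Y-\mathbb EY)^4\le24\mathbb V(Y)^2$.

Take the median of $O(d)$ averages, each over $O(\kappa^{-2}\delta^{-2})$ copies of this variable. It estimates the mean within a factor $e^{\pm\delta/2}$, except with probability $2^{-d}/20$. Divide by the estimate for $D$ and clip to $[\kappa,1]$ to obtain $u(A)$.

One may regard all these estimates as drawn in advance, and pay for each only when it is first used. Then (3) holds with probability at least $19/20$, the total failure probability is at most $1/4$, and each value costs $O(d^3\kappa^{-2}\varepsilon^{-2})$ runs. $\square$

**Proof of Lemma 1.** A nonzero linear form of $W$ is uniform on $\mathbb F_q$. The supports are distinct and $q$ is odd, so $\omega_j$, $2\omega_j$ and $\omega_j\pm\omega_l$ ($j\ne l$) are all nonzero. Hence the $\chi_{\omega_j}(X)$ are centered and orthonormal. The Cauchy–Schwarz inequality gives $G^2\le2k$.

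Observing $X_{\overline A}$ is equivalent to observing the $W_T$ with $T\not\subseteq A$. If $A\in\mathcal U_j$, the unobserved variable $W_A$ has a nonzero coefficient in $\omega_j$, and $\mathbb E[\chi_{\omega_j}(X)\mid X_{\overline A}]=0$. If $A\notin\mathcal U_j$, no subset of $A$ belongs to $\mathcal U_j$, and $\chi_{\omega_j}(X)$ is a function of $X_{\overline A}$. The formula for $S^T_A$ follows by orthonormality.

Finally, let a game $v$ have positive values $y_1<\dots<y_k=1$, and put $y_0=0$. It is obtained with $\mathcal U_j=\{A:v(A)\ge y_j\}$ and $c_j=y_j-y_{j-1}$. $\square$

**Proof of Lemma 2.** Condition on the internal randomness of the procedure. In each experiment, replace $\omega$ by a uniform element of the subspace of vectors vanishing on $J_0$, respectively on $J$. The two replacements together cost at most $2|I|/q\le1/16$ in total variation.

Let $z$ be a sequence of answers with positive probability in the modified experiment 0. It determines the forms that are asked. Let $\Lambda$ be the matrix of these forms, restricted to the columns $I\setminus J_0$, and let $r\le N$ be its rank. The sequence $z$ occurs exactly when $\Lambda\omega=z$, which has probability $q^{-r}$.

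Choose $r$ columns spanning the image of $\Lambda$. With probability at least $1-N\theta$, the set $J$ contains none of them. For such a $J$, the columns outside $J$ span the same image, so $z$ has conditional probability $q^{-r}$ in the modified experiment 1 as well. Summing over $z$ and over these $J$ shows that the two joint laws share a mass of at least $1-N\theta$. $\square$

**Proof of Lemma 3.** Let $h(\pi)$ be the number of nonempty prefixes of $\pi$ in $\mathcal D_\bullet$, and let $y(\pi)=\max\{\pi(1),\pi(2)\}$. Then $L_{v_\bullet}=\rho^{h}\eta^{-(y-1)}$, which is proportional to the *weight* $\rho^{h}\eta^{\,d-y}$.

Fix the relative order $\sigma$ of $3,\dots,d$, and fix which of the inputs $1,2$ comes first. Over the corresponding orderings,
$$\sum\eta^{\,d-y}=\sum_{y=2}^d(y-1)\eta^{\,d-y}\le2d.\tag{5}$$
The later of the inputs $1,2$ has marginal contribution at least $1-\eta$. Since $(1-\eta)^2>1-2\eta$, it suffices to show that the announced input is the later one with probability at least $1-\eta$.

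*The game $v_0$.* Fix $\sigma$. If $1$ precedes $2$, a prefix in $\mathcal D_0$ cannot contain $2$, so $h\le s$. By (5), these orderings weigh at most $2d\rho^s$. Placing $2$ in one of the first $s+1$ positions, with $1$ last, gives total weight $(s+1)\rho^{s+1}\ge d\rho^{s+1}/4$. Hence $1$ precedes $2$ with probability at most $8/\rho\le\eta$.

*The game $v_M$.* Let $\alpha=\alpha(\sigma)$ be the length of the longest prefix of $\sigma$ contained in $M$. Let $F_1(\sigma)$ and $F_2(\sigma)$ be the total weights of the orderings in which $1$, respectively $2$, is the earlier of the two.

If $2$ is earlier, a prefix contained in $M\cup\{1\}$ contains neither $2$ nor $1$, so $h\le\max\{s+1,\alpha\}$. If $1$ is in one of the first $\alpha+1$ positions and $2$ is last, then $h\ge\alpha+1$. Thus
$$F_2(\sigma)\le2d\rho^{\max\{s+1,\alpha\}},\qquad F_1(\sigma)\ge(\alpha+1)\rho^{\alpha+1}.$$
When $\alpha\ge s+1$, (2) gives $F_2(\sigma)\le(8/\rho)F_1(\sigma)$.

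The remaining orders $\sigma$ contribute at most $n!\,2d\rho^{s+1}$ to $\sum F_2$. At least $n!\,2^{-n}$ orders have $\alpha=m$, so $\sum F_1\ge n!\,2^{-n}(d/4)\rho^{m+1}$. The ratio of these two quantities is $2^{d+1}\rho^{-t}\le2/\rho$. Altogether $\sum F_2\le(10/\rho)\sum F_1$, and $10/\rho\le\eta$. $\square$

**Proof of Theorem 2.** Apply Lemma 1 to the up-sets
$$I,\qquad I\setminus\mathcal D_\bullet,\qquad\{A:\{1,2\}\subseteq A\},$$
with weights $\kappa$, $\eta-\kappa$ and $1-\eta$. These up-sets are distinct: $\{3\}$ belongs only to the first, and $D\setminus\{1\}$ only to the first two. The resulting model has game $v_\bullet$ and satisfies $\mathbb EY^4\le6\mathbb EY^2=6$, so it belongs to $\mathcal M(d,\kappa)$.

Fix the first and third frequency vectors. Draw $M$ uniformly, and draw the second frequency vector $\omega$ uniformly among those with the required support. A run at $x$ can be answered from $\langle\omega,w(x)\rangle$, and an index call at $A$ from the coordinate $\omega_A$. Lemma 2 therefore applies with $J_0=\mathcal D_0\cap I$ and $J=\mathcal D_M\cap I$.

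If $A\in\mathcal D_M\setminus\mathcal D_0$, then $A\setminus\{1\}$ is a subset of $M$ with at least $s$ elements. By (4), applied with $n$ in place of $d$, one may take
$$\theta=\frac{\binom ms}{\binom ns}\le\frac{n+t+1}{\Gamma(n,t)}\le\frac{6d}{\Gamma(d,t)}.$$
The last step uses $n+t+1\le3d/2$ and $\Gamma(n,t)\ge\Gamma(d,t)/4$.

By Lemma 3, the correct answers differ in the two experiments. Success with probability $2/3$ in both forces $N\theta+1/16\ge1/3$. Hence $N\ge1/(4\theta)\ge\Gamma(d,t)/(24d)$. $\square$

**Proof of Theorem 3.** Let $f(t)=t\log(ed/(2t))$, with $f(0)=0$. For $0\le t\le d$, one has $d^t/t!\le\binom{d+t}t\le e^{t^2/d}d^t/t!$. Stirling's formula gives
$$\log\Gamma(d,t)=d\log2-f(t)+O(t^2/d+\log d).\tag{6}$$
Set $t_*=d/\ell\ge1$, so that $f(t_*)=(d/\ell)\log(e\ell/2)$. Take $\eta=(1-2\varepsilon)/4$ and $\ell_0=\log_2(10/\eta^2)>7$.

*Lower bound.* Since $1-2\eta=1/2+\varepsilon$, comparing an $\varepsilon$-accurate estimate of $\mathrm{PME}_1$ with $1/2$ solves the problem of Theorem 2. The integer $t$ of that theorem satisfies $0\le t-t_*=O(d/\ell^2+1)$. By concavity,
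$$f(t)\le f(t_*)+(t-t_*)\log(\ell/2).$$
Together with (6), this gives the lower bound for both costs.

*Upper bound.* Apply Theorem 1 with
$$t=\Big\lfloor t_*-\frac{f(t_*)}{\ell\log2}\Big\rfloor,$$
which is nonnegative because $\log(e\ell/2)\le\ell\log2$. Then $\log\kappa^{-t}\le d\log2-f(t_*)$. Moreover $t\le t_*$, so
$$f(t)\ge t\log(e\ell/2)=f(t_*)-O\big(d\ell^{-2}\log^2\ell+\log\ell\big).$$
With (6), both terms in the bound on $N_{\rm ind}$ have the required size. Passing to model runs adds $O(\ell+\log d)$ to the logarithm, and $\ell\le d/\ell^2$ when $\ell\le d^{1/3}$. $\square$

**Proof of Proposition 1.** Put $s=\lceil(d-t)/2\rceil$, $m=s+t$ and $k=d-s$. Here $t\le d/2$, so $s\ge1$ and $d/2\le m<d$.

*The input law.* Choose $V_1,\dots,V_d\in\mathbb R^k$ such that, for all $R,B\subseteq D$,
$$\sum_{i\in R}V_i\in\operatorname{span}(V_j:j\in B)\iff |B|\ge k\ \text{ or }\ R\subseteq B.$$
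Independent Gaussian vectors have this property almost surely. Any $k$ of them span $\mathbb R^k$, and if $|B|<k$ and $i\in R\setminus B$, the vector $V_i$ avoids any proper affine subspace determined by the others. Fix such vectors and set $X_i=\langle V_i,U\rangle+\nu\xi_i$, with $U$ and $\xi$ independent standard Gaussian vectors.

*The limiting games.* Let $H$ be a linear form of $X$, with conditional variance $r$ given $X_{\overline A}$. Then
$$|\mathbb E[\sin H\mid X_{\overline A}]|\le e^{-r/2},\qquad\mathbb E[\mathbb V(\sin H\mid X_{\overline A})]\le r.$$
Let $\nu\to0$ and $A\ne\emptyset$. For the first phase in $G_M$, one has $r=O(\nu)$ if $|A|\le s$ or $A\subseteq M$. Otherwise $r$ is at least of order $1/\nu$. For the second phase, $r\ge\nu^{-2}$.

The variances of the two phases, of their sum and of their difference all diverge. The two sines therefore have limiting variance $1/2$ and limiting covariance $0$. It follows that $S^T\to u_M$, where $u_M(A)=\kappa$ if $|A|\le s$ or $A\subseteq M$, and $u_M(A)=1$ otherwise.

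*Their allocations.* By symmetry, $u_\emptyset$ has the uniform allocation. Now let $|M|=m$, and let $\alpha$ be the length of the longest prefix of $\pi$ in $M$. Then $L_{u_M}(\pi)=\kappa^{-\max\{s,\alpha\}}$. Comparing with the orderings having $\alpha=m$ gives
$$\mathbb P(\alpha<s)\le2^d\kappa^t\le\kappa.$$
When $\alpha\ge s$, the jump of size $1-\kappa$ is credited to an input outside $M$. So $\overline M$ receives at least $(1-\kappa)^2\ge7/8$, against at most $1/2$ under $u_\emptyset$. The two allocations are at $\ell^1$ distance at least $3/4$.

*Conclusion.* Formula (1) is continuous on positive games. For small $\nu$, the true PME of $G_\emptyset$ and of each such $G_M$ are therefore more than $2/3$ apart. Also, all total indices are at least $\kappa/2$, and the values of $u_M$ are admissible answers.

For a uniform $m$-subset $M$, a given call distinguishes $u_M$ from $u_\emptyset$ with probability at most $\binom ms/\binom ds\le2d/\Gamma(d,t)$. A union bound over the calls made on $u_\emptyset$ gives $2dN/\Gamma(d,t)\ge1/3$. $\square$

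**Proof of Proposition 2.** Fix $A_0\subseteq D\setminus\{1\}$ of size $\lfloor d/2\rfloor$. Define a bonus $b$ by
$$b(A_0)=2,\qquad b(D\setminus\{1\})=1,\qquad b(D\setminus\{i\})=2\quad(i\in A_0),$$
and $b=0$ elsewhere. For $0<x<1$, the game $v(A)=x^{3(d-|A|)+b(A)}$ on $I$ is positive and monotonic, and Lemma 1 realizes it. As $x\to0$, the law $p_v$ concentrates on the orderings whose prefixes have the largest total bonus, and the contribution of the last input tends to one.

An ordering passing through $A_0$ cannot end with an element of $A_0$. The largest total bonus is therefore $3$, and it forces input $1$ to be last. Hence $\mathrm{PME}_1\to1$.

Now let $A_*$ be incomparable with $A_0$, with $|A_*|\le d-2$, and change only $b(A_*)$ to $2$. The game remains monotonic. No ordering passes through both $A_*$ and $A_0$, but some ordering passes through $A_*$ and ends in $A_0\setminus A_*$. The largest total becomes $4$, and it forces the last input to lie in $A_0$. Hence $\mathrm{PME}_1\to0$.

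For small $x$, the procedure must therefore call each such $A_*$ with probability at least $1-2\beta$ when run on the original game. There are at least $2^d-2^{\lceil d/2\rceil+1}-d$ such sets. Summing over them proves the claim. $\square$

**Proof of Proposition 3.** Let $M$ be a uniform $(d/2)$-subset of $D$. Apply Lemma 2 to $G=\chi_\omega$, with
$$J_0=\{A\in I:|A|<d/2\},\qquad J=J_0\cup\{M\},\qquad\theta=1\Big/\binom d{d/2}.$$
In experiment 1, Lemma 1 shows that $M$ is the unique null coalition of maximal cardinality. Thus $\sum_{i\notin M}\phi_i-\sum_{i\in M}\phi_i=1$. Any estimate $\widehat\phi$ with $\ell^1$ error less than $1$ then satisfies $\sum_{i\notin M}\widehat\phi_i>\sum_{i\in M}\widehat\phi_i$.

In experiment 0, the output is independent of $M$, and $M$ and $\overline M$ have the same law. The inequality then has probability at most $1/2$. Hence $2/3\le1/2+N\theta+1/16$, which gives $N\theta\ge1/10$.

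Conversely, Hansel's theorem [6] states that a monotone Boolean function of $d$ variables can be identified from at most $\binom d{\lfloor d/2\rfloor}+\binom d{\lfloor d/2\rfloor+1}$ adaptively chosen values. Apply it to $A\mapsto\mathbf 1\{S^T_A>0\}$. Then choose a null coalition of maximal cardinality, and share the variance equally among the inputs outside it. $\square$

## References

[1] J. Castro, D. Gómez, J. Tejada. Polynomial calculation of the Shapley value based on sampling. *Computers & Operations Research* 36, 2009.

[2] S. Chewi, P. Gerber, C. Lu, T. Le Gouic, P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. *AISTATS*, 2022.

[3] Y. Cho, V. R. Joseph. Measuring variable importance using proportional inclusive marginal effects. arXiv:2610.17053, 2026.

[4] B. Feldman. Relative importance and value. Working paper, 2005.

[5] T. Goda. A simple algorithm for global sensitivity analysis with Shapley effects. *Reliability Engineering & System Safety* 213, 2021.

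[6] G. Hansel. Sur le nombre des fonctions booléennes monotones de $n$ variables. *C. R. Acad. Sci. Paris* 262, 1966.

[7] M. Herin, M. Il Idrissi, V. Chabridon, B. Iooss. Proportional marginal effects for global sensitivity analysis. arXiv:2210.13065, 2022.

[8] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[9] K. M. Ortmann. The proportional value for positive cooperative games. *Mathematical Methods of Operations Research* 51, 2000.

[10] A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification* 2, 2014.

[11] E. Song, B. L. Nelson, J. Staum. Shapley effects for global sensitivity analysis: theory and computation. *SIAM/ASA Journal on Uncertainty Quantification* 4, 2016.

[12] Z. Svitkina, L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40, 2011.

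[13] G. Uribarri, A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

[14] J. S. Vitter. Random sampling with a reservoir. *ACM Transactions on Mathematical Software* 11, 1985.
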